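\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ta}{\tilde{\mathbf{a}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{List codes for quantum broadcast channels\\ with weak coherent-state outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
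\maketitle

\begin{abstract}
We study classical-quantum broadcast channels on which one receiver decodes a message and $K$ others
narrow it down to lists of exponential size. On a classical channel, one random code lets every list
receiver discard messages at the rate of his mutual information. We show that the quantum analogue is
false, whatever code is used. Suppose that the input alphabet is finite, the decoding receiver has an
arbitrary finite-dimensional output, and list receiver $j$ obtains coherent states of mean photon number
at most $\eta_j\le 1/2$. We determine the capacity region to leading order for weak signals: the $j$th
list rate, whose scale is $\eta_j\ln(1/\eta_j)$, is found to within $O(\eta_j\sqrt{\ln(1/\eta_j)})$, and
the message rate to within a term that vanishes with $\max_j\eta_j$. For $K=1$ the region is, to this
accuracy, the superposition coding region of Savov and Wilde. For binary inputs and suitable losses, the
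classical formula overestimates the list rates by a factor approaching $K$. The converse also gives an
asymptotically sharp area law for the accessible information of energy-constrained coherent-state codes.
\end{abstract}

\section{Introduction}

How much can a distant receiver learn about a message that is sent too fast for him to decode? Suppose
that Receiver~0 must decode a message of rate $R_0$, and that each Receiver~$j\in\{1,\dots,K\}$ must
produce a list of $e^{n(R_0-R_j)}$ candidates containing it \cite{Elias}. We call $R_j\le R_0$ the
\emph{list rate}. For a classical channel with input $X$ and outputs $B_0,\dots,B_K$, the achievable rates
are those for which some input distribution gives
\begin{equation}
R_0\le I(X;B_0),\qquad R_j\le I(X;B_j)\quad(1\le j\le K). \label{eq:classical}
\end{equation}
Each receiver lists the codewords that are jointly typical with his output, and the estimate behind the
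packing lemma \cite{EGK} bounds their number.

Savov and Wilde \cite{SW} proved that superposition coding and Marton coding carry over to
classical-quantum broadcast channels, with Holevo information in place of mutual information. They closed
by proposing that the rest of network information theory be carried over as well, ideally through a quantum
packing lemma. The task above is a simple test of both their code and their proposal. Their superposition
code is a list code, because the weak receiver can list all messages in the cloud that he decodes. The
region \eqref{eq:classical} predicts that it can be improved a great deal.

Earlier work on quantum broadcast channels includes \cite{YHD,GSE}. A recent preprint \cite{EPnI} proves
the entropy photon-number inequality and deduces the capacity region of the degraded two-receiver pure-loss
channel under unique decoding; we do not use that inequality. Quantum packing lemmas and simultaneous
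decoders for unique decoding are now available \cite{Sen,DGHW,Wilde26}. Collins \cite{Collins} showed that
simultaneous quantum typicality fails, which limits a method of proof but leaves the known rate regions
intact. The closest work on lists is that of Hayashi \cite{Hayashi}. He showed that a single quantum
receiver attains a list rate equal to the Holevo capacity, by a code that repeats each codeword many times.
No second receiver can decode such a code uniquely. It is also well known that accessible information can be
far below Holevo information, and that it is additive for independent inputs \cite{locking,Winter}. These
facts do not control the correlated inputs produced by a code, on which a collective measurement can reach
the Holevo rate.

We find the capacity region, to leading order, when the list receivers obtain weak coherent states from a
finite constellation. Section~\ref{sec:inner} gives an inner bound (Theorem~\ref{thm:inner}) based on an
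extension of the Hadamard code and receiver of Guha \cite{Guha}. Section~\ref{sec:outer} contains our main
result, a matching outer bound for all codes and all collective measurements (Theorem~\ref{thm:outer}).
Section~\ref{sec:consequences} draws three consequences in this weak-signal regime. With one list receiver,
the superposition region of \cite{SW} cannot be improved at leading order. With $K$ list receivers, binary
inputs and a noiseless Receiver~0, we find the fraction of capacity that all can attain together; it can be
as low as $1/K$, where \eqref{eq:classical} predicts $1$. Finally, every coherent-state code with an energy
constraint on each codeword obeys an area law (Theorem~\ref{thm:area}). Section~\ref{sec:conclusion} lists
open questions.

\textit{Note}: The bounds hold for all $\eta_j\le1/2$, but they meet only as the $\eta_j$ tend to zero. We do
not determine the exact region of a fixed channel, and we do not treat nonclassical input light.

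\section{Preliminaries}

\subsubsection{Notation}

Logarithms are natural. The letter $c$ denotes an absolute constant, which may differ between statements.
Constants in $O(\cdot)$ are also absolute. In particular they do not depend on $K$, the blocklength, the
alphabets or the channel. For a complex random variable, $\Var(\alpha)=\EE|\alpha-\EE\alpha|^2$.

Inputs and auxiliary random variables take finitely many values. Given the input, the state of an output
system never depends on the auxiliary variables. The accessible information $\Iacc(X;B)$ is the supremum of
$I(X;Y)$ over POVMs on $B$ with finitely many outcomes $Y$. We use the Donsker--Varadhan inequality
\begin{equation}
D(P\|P')\ge \EE_P f-\ln\EE_{P'}e^{f}. \label{eq:DV}
\end{equation}
On a finite set, equality holds when $P$ is proportional to $e^fP'$.

\subsubsection{Definitions and useful lemmas}

For $\gamma\in\CC^n$, let $\ket{\gamma}$ be the $n$-mode coherent state. We need the following standard
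facts \cite{Gaussian}.
\begin{itemize}
\item Translations and unitary maps of $\CC^n$ act on coherent states, up to phases, by unitary operators
(displacements and interferometers).
\item We have $|\langle\gamma|\gamma'\rangle|^2=e^{-\|\gamma-\gamma'\|^2}$. The total photon number of
$\ket\gamma$ is Poisson with mean $\|\gamma\|^2$. The component of $\ket\gamma$ in the one-photon subspace
$\CC^n$ is $e^{-\|\gamma\|^2/2}\gamma$.
\item An $n$-mode state with mean total photon number $nx$ has entropy at most $ng(x)$, where
$g(x)=(1+x)\ln(1+x)-x\ln x$.
\end{itemize}

Our broadcast channel has a finite input alphabet $\mathcal X$ and acts as
\begin{equation}
x\ \to\ \rho_x^{B_0}\otimes\bigotimes_{j=1}^K\proj{\sqrt{\eta_j}\,\alpha_x}^{B_j}. \label{eq:channel}
\end{equation}
The $\rho_x^{B_0}$ are arbitrary finite-dimensional states, the amplitudes $\alpha_x\in\CC$ satisfy
$|\alpha_x|\le1$, and $1/2\ge\eta_1\ge\dots\ge\eta_K>0$. Finitely many coherent states span a
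finite-dimensional space, so for $K=1$ this is a channel of the kind studied in \cite{SW}. We put
\begin{equation}
\lambda_j=\ln(1/\eta_j),\qquad S_W=\Var\big(\EE[\alpha_X|W]\big),
\end{equation}
where $S_W\le1$ depends on a joint distribution $p_{WX}$.

To treat blocks, we use the following setting. An \emph{$n$-mode ensemble} is a random variable $X$ together
with a vector $\ba=\ba(X)\in\CC^n$ such that $\|\ba\|^2\le n$ always. We write $Q_u$ for a system in the
state $\ket{\sqrt u\,\ba}$. For an auxiliary variable $Z$, let
\begin{equation}
v(Z)=\frac1n\,\EE\big\|\ba-\EE[\ba|Z]\big\|^2\ \le 1 .
\end{equation}
A beam splitter turns $Q_u$ into $Q_{u'}$ for any $u'\le u$. An interferometer maps $Q_{ku}$ isometrically
to $k$ copies of $Q_u$ that share the same $X$.

\begin{lemma}[Entropy of weak light]\label{lem:entropy}
For an $n$-mode ensemble and $0<u\le1$,
\begin{equation}
I(X;Q_u|Z)=H(Q_u|Z)\le nu\,\big(v(Z)\ln(1/u)+2\big).
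\end{equation}
If $n=1$ and $u\le1/2$, then also $H(Q_u|Z)\ge u\,\big(v(Z)\ln(1/u)-1\big)$.
\end{lemma}

\subsubsection{Information processing task}

The sender chooses one of $M$ messages uniformly and transmits its codeword over $n$ channel uses. Each
receiver may measure his $n$ output systems jointly.

\begin{definition}
An $(n,M,L_1,\dots,L_K,\varepsilon)$ list code consists of $M$ codewords in $\mathcal X^n$, a POVM on $B_0^n$
whose outcome is a message, and for each $j\ge1$ a POVM on $B_j^n$ whose outcome is a set of at most $L_j$
messages. With probability at least $1-\varepsilon$, Receiver~0 must be correct and every list must contain
the message.
\end{definition}

A \emph{rate tuple} is a vector $(R_0,\dots,R_K)$ with $0\le R_j\le R_0$. It is \emph{achievable} if, for all
$\varepsilon,\delta>0$ and all large $n$, there is such a code with $M\ge e^{n(R_0-\delta)}$ and
$M/L_j\ge e^{n(R_j-\delta)}$ for each $j\ge1$.

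\begin{lemma}[Multi-letter form]\label{lem:multi}
On any classical-quantum broadcast channel with finite input alphabet and finite-dimensional outputs, a rate
tuple is achievable if and only if, for every $\delta>0$, there are $n$ and a distribution of $X^n$ with
\begin{equation}
I(X^n;B_0^n)\ge n(R_0-\delta),\qquad \Iacc(X^n;B_j^n)\ge n(R_j-\delta)\quad(1\le j\le K). \label{eq:multi}
\end{equation}
\end{lemma}

Both lemmas are routine and are proved in Appendix~\ref{app:prelim}. If the outputs of each list receiver
commute, then $\Iacc=I$, and subadditivity and concavity reduce \eqref{eq:multi} to \eqref{eq:classical}.

\section{Orthogonal coding inner bound}\label{sec:inner}

A Hadamard code of length $\ell$ places its codewords in orthogonal optical modes, so one detected photon
reveals about $\ln\ell$ nats \cite{Guha}. This works for every receiver who sees much less than one photon
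per block. We use a code of this type for the cloud centers of a superposition code, with one block length
for each list receiver.

\begin{theorem}[Inner bound]\label{thm:inner}
Let $p_{WX}$ be a joint distribution, and let $s_1,\dots,s_K\ge0$ satisfy $\sum_is_i\le S_W$. A rate tuple is
achievable for the channel \eqref{eq:channel} if
\begin{align}
R_0&\le I(X;B_0|W),\\
R_j&\le\eta_j\max\Big\{0,\ \sum_{i\le j}s_i\lambda_i-c\sqrt{\lambda_j}\Big\}\qquad(1\le j\le K).
\end{align}
\end{theorem}

\begin{IEEEproof}
We first build a block distribution for a parameter $\lambda\ge\ln2$. It will serve all receivers with
$\eta\le e^{-\lambda}$.

\textbf{Codebook generation.} Let $q=2^{\lceil\sqrt\lambda\rceil}$, and let $d$ be the largest integer with
$q^{d+1}\le e^\lambda$. Assume for now that $d\ge1$. The block has $\ell=q^d$ positions, indexed by
$\bt\in\FF_q^d$. Let $\Xi\subset\FF_q^d$ consist of the $m=q^{d-1}$ vectors with first coordinate $1$. Then
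\begin{equation}
e^{-\lambda}\ell\le 1/q,\qquad \lambda-3\ln q\le\ln m\le\lambda. \label{eq:params}
\end{equation}
Fix a map $w$ from $\FF_q$ to the support of $W$. Draw $A$ uniformly from $\Xi$. Given $A$, draw the letters
$X_{\bt}$ independently from $p_{X|W}(\cdot\,|\,w(A\cdot\bt))$. Every element of $\FF_q$ occurs equally often
as $A\cdot\bt$, so
\begin{equation}
\frac1\ell I(X^\ell;B_0^\ell)\ge\frac1\ell I(X^\ell;B_0^\ell|A)=\frac1q\sum_{f\in\FF_q}I\big(X;B_0|W=w(f)\big).
\label{eq:inner0}
\end{equation}

\textbf{POVM construction.} Define
\begin{equation}
\mu(f)=\EE[\alpha_X|W=w(f)],\qquad \bar\mu=\frac1q\sum_f\mu(f),\qquad \hat s=\frac1q\sum_f|\mu(f)-\bar\mu|^2\le1 .
\end{equation}
The bound \eqref{eq:innerj} below is trivial if $\hat s=0$, so assume $\hat s>0$. For $\xi\in\Xi$, let
$\bfe_\xi\in\CC^\ell$ have entries $(\mu(\xi\cdot\bt)-\bar\mu)/\sqrt{\ell\hat s}$. Distinct
$\xi,\xi'\in\Xi$ are linearly independent, so $(\xi\cdot\bt,\xi'\cdot\bt)$ is uniform on $\FF_q^2$ when $\bt$
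is uniform. Hence the $\bfe_\xi$ are orthonormal.

A receiver with $\eta\le e^{-\lambda}$ displaces every mode by $-\sqrt\eta\,\bar\mu$. He then holds
$\ket{\sqrt\eta\,\ta}$, where $\ta=(\alpha_{X_{\bt}}-\bar\mu)_{\bt}$ and $\|\ta\|^2\le4\ell$. He projects onto
the one-photon states $\bfe_\xi$ and reports $Y=\xi$, or reports $Y=\perp$ if none of them occurs. Thus
\begin{equation}
\Pr\{Y=\xi\,|\,X^\ell\}=\eta\,|\langle\bfe_\xi,\ta\rangle|^2\,e^{-\eta\|\ta\|^2}.
\end{equation}

\textbf{Rate analysis.} Since $\EE[\ta|A]=\sqrt{\ell\hat s}\,\bfe_A$, Jensen's inequality and
\eqref{eq:params} give $\Pr\{Y=A\}\ge\eta\ell\hat s\,e^{-4/q}$. Also $\Pr\{Y\ne\perp\}\le4\eta\ell$. Under the
product of the marginals of $A$ and $Y$, the event $Y=A$ therefore has probability at most $4\eta\ell/m$.
Apply \eqref{eq:DV} to the indicator of this event multiplied by $\ln m$:
\begin{equation}
\frac1\ell I(X^\ell;Y)\ge\frac1\ell I(A;Y)\ge\eta\big(\hat s\,e^{-4/q}\ln m-4\big)
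\ge\eta\big(\hat s\lambda-O(\sqrt\lambda)\big). \label{eq:innerj}
\end{equation}
The last step uses \eqref{eq:params}, $\ln q=O(\sqrt\lambda)$ and $\lambda/q=O(1)$.

Now average over maps $w$ whose values are drawn independently from $p_W$. The mean of $\hat s$ is
$(1-1/q)S_W$. The bounds \eqref{eq:inner0} and \eqref{eq:innerj} thus average to at least
\begin{equation}
I(X;B_0|W)\qquad\text{and}\qquad \eta\big(S_W\lambda-O(\sqrt\lambda)\big). \label{eq:layer}
\end{equation}
If $d<1$, then $\lambda$ is bounded by an absolute constant. In that case a single letter drawn from $p_X$
attains \eqref{eq:layer}.

The theorem follows from this single-letter distribution if $S_W=0$. Otherwise, increase $s_1$ until
$\sum_is_i=S_W$. Concatenate independent blocks, giving a fraction $s_i/S_W$ of the positions to the
parameter $\lambda_i$, and dividing that fraction among the finitely many maps $w$ according to their
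probabilities. These proportions can be approximated arbitrarily well. Information adds over independent
blocks that are measured separately, and Receiver~$j$ is served by all blocks with $i\le j$.
Lemma~\ref{lem:multi} completes the proof.
\end{IEEEproof}

\section{Matching outer bound}\label{sec:outer}

We now show that no code does appreciably better. The idea is to compare $k$ copies of a receiver's quantum
system with the outcomes of $k$ runs of his measurement. After a little classical side information is
revealed, the outcomes are almost independent. The quantum systems remain correlated, because they still
interfere with each other. This surplus of correlation is information that the measurement has lost.

\begin{theorem}[Outer bound]\label{thm:outer}
If a rate tuple is achievable for the channel \eqref{eq:channel}, then there are $p_{WX}$ and
$s_1,\dots,s_K\ge0$ with $\sum_is_i\le S_W$ such that
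\begin{align}
R_0&\le I(X;B_0|W)+c\,2^{-\sqrt{\lambda_1}}, \label{eq:outer0}\\
R_j&\le\eta_j\Big(\sum_{i\le j}s_i\lambda_i+c\sqrt{\lambda_j}\Big)\qquad(1\le j\le K). \label{eq:outerj}
\end{align}
\end{theorem}

The proof occupies the rest of this section. Until its last step we work with an arbitrary $n$-mode ensemble.
We say that $Z'$ \emph{refines} $Z$ if $Z$ is a function of $Z'$.

\bigskip

\textbf{Measurement loss.} Define
\begin{equation}
\Delta_u(Z)=\frac1{nu}\,\inf_Y\big[I(X;Q_u|Z)-I(X;Y|Z)\big]\ \ge0 ,
\end{equation}
where $Y$ is the outcome of a finite POVM on $Q_u$ alone. We write $\Delta_u$ when $Z$ is constant, so that
$\Iacc(X;Q_u)=I(X;Q_u)-nu\Delta_u$. Replacing $Z$ by a refinement $Z'$ lowers the bracket by
$I(Z';Q_u|Z)-I(Z';Y|Z)\ge0$. Hence
\begin{equation}
\Delta_u(Z)\ge\Delta_u(Z'). \label{eq:monoZ}
\end{equation}

Fix a POVM on $Q_u$ and apply it to each of $k$ copies. The outcomes $Y^k=(Y_1,\dots,Y_k)$ are independent
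given $X$, and together they form the outcome of a POVM on $Q_{ku}$. Let
\begin{equation}
T_Q(Z)=kH(Q_u|Z)-H(Q_{ku}|Z),\qquad T_Y(Z)=kH(Y|Z)-H(Y^k|Z).
\end{equation}
Since $H(Y^k|XZ)=kH(Y|XZ)$, we have the identity
\begin{equation}
k\big[I(X;Q_u|Z)-I(X;Y|Z)\big]=\big[I(X;Q_{ku}|Z)-I(X;Y^k|Z)\big]+T_Q(Z)-T_Y(Z). \label{eq:identity}
\end{equation}
Each of $T_Q$ and $T_Y$ is the relative entropy between a joint state of $k$ systems and the product of its
marginals, averaged over $Z$. Data processing gives $T_Q\ge T_Y$, and therefore
\begin{equation}
\Delta_u(Z)\ge\Delta_{ku}(Z). \label{eq:monoU}
\end{equation}

\bigskip

\textbf{One change of scale.} The next lemma strengthens \eqref{eq:monoU}. Its proof uses the multiport
comparison of coherent states from \cite{ACJ}. Conditioning in order to decouple measurement outcomes is
familiar from de Finetti theorems \cite{BH}.

\begin{lemma}\label{lem:step}
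Let $k\ge2$ be an integer and let $0<u\le1/k$. Every $Z$ has a refinement $Z'$ such that
\begin{align}
I(X;Z'|Z)&\le 2nku\,\big(\ln(1/u)+2\big)^2, \label{eq:stepcost}\\
\Delta_u(Z)&\ge\Delta_{ku}(Z')+v(Z')\ln k-9. \label{eq:stepgain}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $\kappa=\ln(1/u)+2\ge2$. By Lemma~\ref{lem:entropy}, the entropy of $Q_u$ given any auxiliary variable is
at most $nu\kappa$. Take $Z'$ from Lemma~\ref{lem:decomp} in Appendix~\ref{app:decomp}, with $\beta=4ku$ and
$r=k\kappa$. Part (i) of that lemma gives $I(X;Z'|Z)\le nku(4+\kappa^2)$, which implies \eqref{eq:stepcost}.

We first bound the correlation of the outcomes. For any POVM and each $i\le k$, data processing and
part (ii) give
\begin{equation}
I(Y^{i-1};Y_i|Z')\le\frac1r\,I(Y^{i-1};X|Z')\le\frac kr\,I(X;Q_u|Z')\le nu .
\end{equation}
Summing over $i$, we obtain
\begin{equation}
T_Y(Z')\le nku. \label{eq:TY}
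\end{equation}

Next we bound the correlation of the quantum systems from below. Condition on $Z'=z$. Let
$\ta=\ba-\EE[\ba|z]$ and $v_z=\frac1n\EE[\|\ta\|^2|z]$, and note that $\|\ta\|^2\le4n$. After a displacement of
each copy, the joint state and the product of its marginals are
\begin{equation}
\rho=\EE\big[\proj{\sqrt u\,\ta}^{\otimes k}\big],\qquad
\rho'=\EE\Big[\bigotimes_{i=1}^k\proj{\sqrt u\,\ta_i}\Big],
\end{equation}
where $\ta_1,\dots,\ta_k$ are independent copies of $\ta$. Use an interferometer whose first $n$ output modes
carry $k^{-1/2}$ times the sum of the $k$ input vectors. Let $G$ be the number of photons in these modes.
Under $\rho$ we have $\EE G=nkuv_z$. Put $\bb_i=\ta_1+\dots+\ta_i$ and $\bb_0=0$. Under $\rho'$, the count $G$
is conditionally Poisson with mean $u\|\bb_k\|^2/k$, so $\EE k^G\le\EE e^{u\|\bb_k\|^2}$. Data processing and
\eqref{eq:DV} give
\begin{equation}
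D(\rho\|\rho')\ge nkuv_z\ln k-\ln\EE e^{u\|\bb_k\|^2}. \label{eq:test}
\end{equation}

To estimate the last term, expand $\|\bb_{i-1}+\ta_i\|^2$ and apply part (iii) of Lemma~\ref{lem:decomp} with
$\theta=x\bb_{i-1}$. For every $x\ge0$ this gives
\begin{equation}
\EE\big[e^{x\|\bb_i\|^2}\,\big|\,\bb_{i-1}\big]\le\exp\Big(4nx+\big(x+x^2/\beta\big)\|\bb_{i-1}\|^2\Big).
\label{eq:mgf}
\end{equation}
Set $x_k=u$ and $x_{i-1}=x_i+x_i^2/\beta$. As long as $x_i\le2u$, the increment is at most $4u^2/\beta=u/k$.
Hence $x_i\le2u$ for all $0\le i\le k$. Applying \eqref{eq:mgf} for $i=k,\dots,1$ shows that
$\EE e^{u\|\bb_k\|^2}\le e^{8nku}$. Averaging \eqref{eq:test} over $z$, we obtain
\begin{equation}
T_Q(Z')\ge nku\,\big(v(Z')\ln k-8\big). \label{eq:TQ}
\end{equation}

Insert \eqref{eq:TY} and \eqref{eq:TQ} into \eqref{eq:identity} for $Z'$, divide by $nku$, and take the infimum
over POVMs. The result is $\Delta_u(Z')\ge\Delta_{ku}(Z')+v(Z')\ln k-9$. Together with \eqref{eq:monoZ}, this
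proves \eqref{eq:stepgain}.
\end{IEEEproof}

\bigskip

\textbf{All scales at once.} Iterating Lemma~\ref{lem:step} divides the signal power among the scales. The
division does not depend on the receiver or on his measurement. Let $\tau_m=(\max\{m-2,0\})^2\ln2$.

\begin{lemma}\label{lem:profile}
For every integer $N\ge3$ there are auxiliary variables $Z_1,\dots,Z_{N+1}$, with $Z_{N+1}$ constant and each
$Z_m$ refining $Z_{m+1}$, that have the following properties. First,
\begin{equation}
I(X;Z_m)\le c\,n\,e^{-\tau_m}\qquad(2\le m\le N+1). \label{eq:cost}
\end{equation}
Second, let $\sigma_m=v(Z_{m+1})-v(Z_m)$ for $1\le m\le N$, so that $\sigma_m\ge0$ and $\sum_m\sigma_m\le1$.
Then for every $\eta=e^{-\lambda}$ with $\ln2\le\lambda<(N-1)^2\ln2$,
\begin{equation}
\frac{\Iacc(X;Q_\eta)}{n\eta}\le\sum_{m:\,\tau_m\le\lambda}\sigma_m\tau_m+c\sqrt\lambda . \label{eq:profile}
\end{equation}
\end{lemma}

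\begin{IEEEproof}
Let $t_m=m^2\ln2$ and $u_m=e^{-t_m}$ for $m\ge0$. For $m=N,\dots,1$, obtain $Z_m$ from $Z_{m+1}$ by
Lemma~\ref{lem:step} with $u=u_m$ and $k=u_{m-1}/u_m=2^{2m-1}$. Write $v_m=v(Z_m)$. For $m\ge2$, the chain rule
and \eqref{eq:stepcost} give
\begin{equation}
I(X;Z_m)\le2n\sum_{i\ge m}u_{i-1}(t_i+2)^2\le2n\,u_{m-2}\sum_{i\ge2}2^{-(2i-3)}(t_i+2)^2 .
\end{equation}
The last series converges, which proves \eqref{eq:cost}. By \eqref{eq:monoZ} and repeated use of
\eqref{eq:stepgain}, we also have, for $0\le m\le N$,
\begin{equation}
\Delta_{u_m}\ge\Delta_{u_m}(Z_{m+1})\ge\sum_{i=1}^m v_i\,(t_i-t_{i-1})-9m. \label{eq:sumloss}
\end{equation}

Given $\eta$, choose $m\ge0$ with $u_{m+2}<\eta\le u_{m+1}$. Then $m+4\le N+1$ and $m+1=O(\sqrt\lambda)$. Let
$k=\lfloor u_m/\eta\rfloor\ge2^{2m+1}$ and $\eta'=u_m/k$, so that
\begin{equation}
\eta\le\eta'\le(1+2^{-2m-1})\,\eta. \label{eq:round}
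\end{equation}
We have $\eta'>u_{m+2}=e^{-\tau_{m+4}}$. Thus \eqref{eq:cost} and Lemma~\ref{lem:entropy} give
\begin{equation}
I(X;Q_{\eta'})\le I(X;Z_{m+4})+I(X;Q_{\eta'}|Z_{m+4})\le n\eta'\big(v_{m+4}\,t_{m+2}+O(1)\big).
\end{equation}
By \eqref{eq:monoU}, $\Delta_{\eta'}\ge\Delta_{u_m}$. Subtracting \eqref{eq:sumloss}, and using
$t_{m+2}-t_m=O(m+1)$, we find
\begin{align}
\frac{\Iacc(X;Q_{\eta'})}{n\eta'}
&\le\sum_{i=1}^m(v_{m+4}-v_i)(t_i-t_{i-1})+O(m+1)\\
&=\sum_{l=1}^{m+3}\sigma_l\,t_{\min\{l,m\}}+O(m+1)\\
&\le\sum_{l=1}^{m+3}\sigma_l\,\tau_l+O(m+1). \label{eq:almost}
\end{align}
The equality follows from $v_{m+4}-v_i=\sum_{l=i}^{m+3}\sigma_l$, and the last step from $t_l-\tau_l\le4l$.
Every $l\le m+3$ has $\tau_l\le t_{m+1}\le\lambda$. Finally, $\Iacc(X;Q_\eta)\le\Iacc(X;Q_{\eta'})$. The bound
\eqref{eq:almost} is $O((m+1)^2)$, so the factor in \eqref{eq:round} adds only $O(1)$ to it. This proves
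\eqref{eq:profile}.
\end{IEEEproof}

\bigskip

\textbf{Choice of the auxiliary variable.} We can now prove Theorem~\ref{thm:outer}. Take $X^n$ from
Lemma~\ref{lem:multi} with $\delta=\min\{\eta_K,2^{-\sqrt{\lambda_1}}\}$. With
$\ba=(\alpha_{X_1},\dots,\alpha_{X_n})$ it is an $n$-mode ensemble, and $B_j^n=Q_{\eta_j}$. Let
$m_0=2+\lceil\lambda_1^{1/4}\rceil$. Apply Lemma~\ref{lem:profile} with $N\ge m_0$ so large that
$(N-1)^2\ln2>\lambda_K$. Let $J$ be an independent uniform position, and set
\begin{equation}
W=(Z_{m_0},J),\qquad X=X_J .
\end{equation}
Subadditivity of Holevo information and \eqref{eq:cost} give
\begin{equation}
\frac1nI(X^n;B_0^n)\le\frac1nI(X^n;Z_{m_0})+\frac1n\sum_{i=1}^nI(X_i;B_{0,i}|Z_{m_0})
\le c\,2^{-\sqrt{\lambda_1}}+I(X;B_0|W),
\end{equation}
which proves \eqref{eq:outer0}. By the law of total variance,
\begin{equation}
S_W=\Var(\alpha_X)-v(Z_{m_0})\ge v(Z_{N+1})-v(Z_{m_0})=\sum_{m\ge m_0}\sigma_m .
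\end{equation}
Put $\lambda_0=0$, and let $s_i$ be the sum of the $\sigma_m$ with $m\ge m_0$ and
$\lambda_{i-1}<\tau_m\le\lambda_i$. Then $\sum_is_i\le S_W$. Every $m<m_0$ has $\tau_m\le\sqrt{\lambda_1}$, so
\begin{equation}
\sum_{m:\,\tau_m\le\lambda_j}\sigma_m\tau_m\le\sum_{i\le j}s_i\lambda_i+\sqrt{\lambda_1}.
\end{equation}
Now \eqref{eq:multi} and \eqref{eq:profile} give \eqref{eq:outerj}. \hfill$\blacksquare$

\section{Limits of superposition coding and of the packing argument}\label{sec:consequences}

For $K=1$, the superposition code of \cite[Theorem~1]{SW} delivers a cloud index of rate $R_1$ to Receiver~1
and the whole message to Receiver~0, provided that some $p_{WX}$ gives
\begin{equation}
R_0-R_1\le I(X;B_0|W),\qquad R_1\le I(W;B_1),\qquad R_0\le I(X;B_0). \label{eq:SW}
\end{equation}
Allowing arbitrary codes and arbitrary lists gains nothing at leading order.

\begin{corollary}[Optimality of superposition coding]\label{cor:SW}
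For the channel \eqref{eq:channel} with $K=1$, every achievable pair satisfies, for some $p_{WX}$,
\begin{equation}
R_0\le I(X;B_0|W)+c\,2^{-\sqrt{\lambda_1}},\qquad R_1\le I(W;B_1)+c\,\eta_1\sqrt{\lambda_1}.
\end{equation}
In particular, it satisfies \eqref{eq:SW} up to these error terms.
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem:entropy} to both terms of $I(W;B_1)=H(B_1)-H(B_1|W)$. This gives
$|I(W;B_1)-\eta_1\lambda_1S_W|\le3\eta_1$. Now use Theorem~\ref{thm:outer} and $I(X;B_0|W)\le I(X;B_0)$.
\end{IEEEproof}

Consider the \emph{binary example}, in which $\mathcal X=\{\pm1\}$, $\alpha_x=x$ and Receiver~0 is noiseless.
Let $C_j$ be the Holevo capacity of $B_j$. It is attained by the uniform input, and
$C_j=\eta_j(\lambda_j+O(1))$ by Lemma~\ref{lem:entropy}. The region \eqref{eq:classical} would allow $R_0=\ln2$
and $R_j=C_j$ for all $j$ at once.

\begin{remark}
Take $K=1$ in the binary example and let $\eta_1\to0$. The set of achievable pairs $(R_0,\phi)$, with
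$\phi=R_1/C_1$, converges to
\begin{equation}
0\le\phi\le1,\qquad 0\le R_0\le h\Big(\frac{1-\sqrt\phi}{2}\Big),
\end{equation}
where $h$ is the binary entropy. Indeed, the right side is decreasing and concave in $\phi$, and
$S_W\le\EE(\EE[X|W])^2$. So $H(X|W)\le h((1-\sqrt{S_W})/2)$, with equality when $X$ is uniform and $W$ is its
image under a binary symmetric channel.
\end{remark}

\begin{corollary}[Common fraction of capacity]\label{cor:fraction}
In the binary example, let $\phi^*$ be the supremum of the $\phi$ for which
$(R_0,\phi C_1,\dots,\phi C_K)$ is achievable with some $R_0$. Then
\begin{equation}
\Big|\phi^*-\frac1\Gamma\Big|\le\frac{c}{\sqrt{\lambda_1}},\qquad\text{where}\quad
\Gamma=1+\sum_{j=2}^K\Big(1-\frac{\lambda_{j-1}}{\lambda_j}\Big).
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $\phi$ be attainable; necessarily $\phi\le1$. Take the $s_i$ from Theorem~\ref{thm:outer} and put
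$P_j=\sum_{i\le j}s_i\lambda_i$. Then $P_j\ge(\phi-O(\lambda_1^{-1/2}))\lambda_j$ for all $j$. With
$1/\lambda_{K+1}=0$, summation by parts gives
\begin{equation}
1\ge\sum_js_j=\sum_jP_j\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big)\ge\big(\phi-O(\lambda_1^{-1/2})\big)\Gamma .
\end{equation}
For the other direction, let $X$ be uniform and let $W$ be $X$ erased with probability
$\epsilon=C_1/\ln2=O(\lambda_1^{-1/2})$. Then $I(X;B_0|W)=C_1$ and $S_W=1-\epsilon$. Take $R_0=C_1$ and
$s_j=(1-\epsilon)(1-\lambda_{j-1}/\lambda_j)/\Gamma$, with $\lambda_0=0$. Then
$P_j=(1-\epsilon)\lambda_j/\Gamma$, and Theorem~\ref{thm:inner} applies.
\end{IEEEproof}

\begin{remark}
If $\lambda_j=\Lambda^j$ with $K$ fixed and $\Lambda\to\infty$, then $\phi^*\to1/K$. This is the worst possible
value. On any classical-quantum broadcast channel with a noiseless Receiver~0, time sharing among
capacity-achieving codes attains the fraction $1/K$. At the other extreme, $\phi^*\to1$ whenever
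$\lambda_1\to\infty$ and $\lambda_K/\lambda_1\to1$, even if the ratio $\eta_1/\eta_K$ is unbounded.
\end{remark}

Lemma~\ref{lem:profile} needs only an energy constraint on each codeword. It therefore restricts every such
coherent-state code, over all losses simultaneously. The function $F$ below is the accessible information per
mode, divided by the leading term $\eta\ln(1/\eta)$ of the capacity $g(\eta)$.

\begin{theorem}[Area law]\label{thm:area}
For an $n$-mode ensemble, let $F(\lambda)=\Iacc(X;Q_\eta)/(n\eta\lambda)$, where $\eta=e^{-\lambda}$. For every
$\lambda_*\ge\ln2$,
\begin{equation}
\int_{\lambda_*}^\infty F(\lambda)\,\frac{d\lambda}{\lambda}\le1+\frac c{\sqrt{\lambda_*}}. \label{eq:area}
\end{equation}
For every $\lambda_*\ge\ln2$ there is an ensemble with $\ba\in\{\pm1\}^n$, for some $n$, whose integral is at
least $1-c/\sqrt{\lambda_*}$.
\end{theorem}

\begin{IEEEproof}
Divide \eqref{eq:profile} by $\lambda^2$ and integrate from $\lambda_*$ to $(N-1)^2\ln2$. A term with
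$\tau_m>0$ contributes at most $\sigma_m\tau_m\int_{\tau_m}^\infty\lambda^{-2}d\lambda=\sigma_m$. The error
term contributes $O(\lambda_*^{-1/2})$. Letting $N\to\infty$ proves \eqref{eq:area}.

The second claim is trivial for bounded $\lambda_*$. For large $\lambda_*$, use the block distribution of
Section~\ref{sec:inner} with parameter $\lambda_*$, with $W=X\in\{\pm1\}$, and with a map $w$ that takes both
values equally often. Then $\hat s=1$, and \eqref{eq:innerj} gives
$\lambda F(\lambda)\ge\lambda_*-O(\sqrt{\lambda_*})$ for all $\lambda\ge\lambda_*$. Divide by $\lambda^2$ and
integrate.
\end{IEEEproof}

With Holevo information in place of accessible information, a single uniform binary letter has
$F(\lambda)\to1$, and the integral in \eqref{eq:area} diverges.

\section{Conclusion}\label{sec:conclusion}

We have found, to leading order, the list decoding capacity region of broadcast channels whose list receivers
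obtain weak coherent states from a finite constellation. With one such receiver, the superposition region of
\cite{SW} is the limit of all codes. With $K$ of them, the classical formula \eqref{eq:classical} can be too
large by a factor approaching $K$. Since these are statements about capacity, no quantum packing lemma can
yield \eqref{eq:classical} in general. They do not conflict with the packing lemmas for unique decoding
\cite{Sen,DGHW,Wilde26}, which never ask a receiver to extract information from a code that he cannot decode.

The exact region for fixed $\eta_j$ remains open, and we do not know whether the error term
$\eta_j\sqrt{\lambda_j}$ has the right order. It would also be interesting to know whether the area law
survives when the sender may use squeezed or entangled light.

\appendices

\section{Proofs of the preliminary lemmas}\label{app:prelim}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:entropy}]
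The equality holds because $Q_u$ is pure given $X$. Both bounds are affine in $v$, so we may condition on a
value of $Z$. Let $v\le1$ be the resulting variance per mode. After a displacement by $-\sqrt u\,\EE\ba$, the
mean photon number is $nuv$. Since $g(x)\le x\ln(1/x)+x+x^2$ and $v\ln(1/v)+v\le1$, the entropy is at most
$ng(uv)\le nu(v\ln(1/u)+2)$.

Now let $n=1$ and $u\le1/2$. Let $\rho$ be the average state and $\ba'$ an independent copy of $\ba$. We have
$e^{-x}\le1-(1-2u)x$ for $0\le x\le4u$, so
\begin{equation}
\Tr\rho^2=\EE e^{-u|\ba-\ba'|^2}\le1-2\epsilon,\qquad \epsilon=uv(1-2u)\le u .
\end{equation}
The largest eigenvalue of $\rho$ is thus at most $1-\epsilon$, and its spectrum is majorized by
$(1-\epsilon,\epsilon)$. Hence $H(\rho)\ge\epsilon\ln(1/\epsilon)\ge\epsilon\ln(1/u)$. The claim follows
because $2u\ln(1/u)\le1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:multi}]
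Let $X^n$ be the transmitted codeword of a list code. Fano's inequality and data processing give
\begin{align}
I(X^n;B_0^n)&\ge(1-\varepsilon)\ln M-\ln2,\\
\Iacc(X^n;B_j^n)&\ge\ln(M/L_j)-\varepsilon\ln M-\ln2 .
\end{align}
The first line implies $(1-\varepsilon)\ln M\le n\ln|\mathcal X|+\ln2$. Taking $\varepsilon$ small and $n$
large proves \eqref{eq:multi}.

Conversely, suppose that \eqref{eq:multi} holds at blocklength $\ell$. Choose POVMs on the $B_j^\ell$ with
$I(X^\ell;Y_j)>\ell(R_j-2\delta)$. For $n$ a multiple of $\ell$, draw $M=\lceil e^{n(R_0-2\delta)}\rceil$
codewords with independent blocks distributed as $X^\ell$. By the random coding theorem of \cite{H98,SW97},
the expected error probability of Receiver~0 tends to zero, since $\ell(R_0-2\delta)<I(X^\ell;B_0^\ell)$.

Receiver~$j$ measures each block and lists the messages whose information density with his outcomes exceeds
$n(R_j-2\delta)$. By the law of large numbers, the true message is listed with probability tending to one.
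Each other message is listed with probability at most $e^{-n(R_j-2\delta)}$. Put
$L_j=\lfloor Me^{-n(R_j-3\delta)}\rfloor\ge\lfloor e^{n\delta}\rfloor$. By Markov's inequality, the list has more
than $L_j$ elements with probability at most $2e^{-n\delta}$, and in that case it is truncated. A union bound
over the receivers shows that a good codebook exists. Other blocklengths are reached by padding, and $\delta$
is arbitrary.
\end{IEEEproof}

\section{Decomposition lemma}\label{app:decomp}

The next lemma splits a distribution into well-concentrated pieces at a small cost in information. It is in
the spirit of the decompositions of Austin \cite{Austin} and Eldan \cite{Eldan}. The use of a concave envelope,
with an auxiliary variable that takes one value rarely, follows \cite{AGKN}.

\begin{lemma}\label{lem:decomp}
Fix an $n$-mode ensemble and $u,\beta,r>0$. Every $Z$ has a refinement $Z'$ with the following properties.
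\begin{enumerate}
\item[(i)] $I(X;Z'|Z)\le\beta n+rH(Q_u|Z)$.
\item[(ii)] $r\,I(U;Q_u|Z')\le I(U;X|Z')$ for every further auxiliary variable $U$.
\item[(iii)] For every value $z$ of $Z'$ and every $\theta\in\CC^n$,
\begin{equation}
\EE\big[e^{2\Rea\langle\theta,\ \ba-\EE[\ba|z]\rangle}\,\big|\,z\big]\le e^{\|\theta\|^2/\beta}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For a distribution $\nu$ of $X$, let
\begin{equation}
\Phi(\nu)=H(\nu)+\beta\|\EE_\nu\ba\|^2-rH(Q_u)_\nu .
\end{equation}
Suppose that a variable $U$ splits a distribution $\mu$ into conditional distributions $\mu_U$. Then
\begin{equation}
\EE\,\Phi(\mu_U)-\Phi(\mu)=\beta\,\EE\big\|\EE[\ba|U]-\EE\ba\big\|^2+rI(U;Q_u)-I(U;X). \label{eq:split}
\end{equation}
The function $\Phi$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact.
Hence every $\mu$ has a finite splitting that maximizes \eqref{eq:split}. Split the conditional distribution of
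$X$ given each value of $Z$ in this way. Let $Z'$ consist of $Z$ and the label of the piece, discarding pieces
of probability zero.

The maximum is nonnegative, because the trivial splitting is allowed. The first two terms in \eqref{eq:split}
are at most $\beta n$ and $rH(Q_u)$. Averaging over $Z$ proves (i).

Now let $\mu$ be the conditional distribution of $X$ given $Z'=z$. By maximality, \eqref{eq:split} is at most
zero for every splitting of $\mu$. Dropping its first term and averaging over $z$ proves (ii).

For (iii), let $\nu$ be any distribution supported within the support of $\mu$. For small $\epsilon>0$, split
$\mu$ into $\nu$, with weight $\epsilon$, and $(\mu-\epsilon\nu)/(1-\epsilon)$. This splitting has
$I(U;X)=\epsilon D(\nu\|\mu)+o(\epsilon)$. Drop the second term in \eqref{eq:split}, divide by $\epsilon$ and
let $\epsilon\to0$. With $\ta=\ba-\EE_\mu\ba$, we obtain
\begin{equation}
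\beta\|\EE_\nu\ta\|^2\le D(\nu\|\mu).
\end{equation}
Choose $\nu$ proportional to $e^{2\Rea\langle\theta,\ta\rangle}\mu$. The equality case of \eqref{eq:DV} gives
\begin{equation}
\ln\EE_\mu e^{2\Rea\langle\theta,\ta\rangle}
=2\Rea\langle\theta,\EE_\nu\ta\rangle-D(\nu\|\mu)
\le2\|\theta\|\,\|\EE_\nu\ta\|-\beta\|\EE_\nu\ta\|^2\le\frac{\|\theta\|^2}{\beta}.
\end{equation}
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Elias}
P.~Elias, ``List decoding for noisy channels,'' in \emph{IRE WESCON Convention Record}, 1957, pp.~94--104.

\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{SW}
I.~Savov and M.~M. Wilde, ``Classical codes for quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~61, no.~12, pp.~7017--7028, 2015, arXiv:1111.3645.

\bibitem{YHD}
J.~Yard, P.~Hayden, and I.~Devetak, ``Quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57,
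no.~10, pp.~7147--7162, 2011.

\bibitem{GSE}
S.~Guha, J.~H. Shapiro, and B.~I. Erkmen, ``Classical capacity of bosonic broadcast communication and a minimum
output entropy conjecture,'' \emph{Phys. Rev. A}, vol.~76, p.~032303, 2007.

\bibitem{EPnI}
OpenAI, ``The entropy photon-number inequality,'' preprint, September 2026, \url{github.com/openai/math}.

\bibitem{Sen}
P.~Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\={a}dhan\={a}},
vol.~46, art.~57, 2021.

\bibitem{DGHW}
D.~Ding, H.~Gharibyan, P.~Hayden, and M.~Walter, ``A quantum multiparty packing lemma and the relay channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, pp.~3500--3519, 2020.

\bibitem{Wilde26}
M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' 2026,
arXiv:2610.15955.

\bibitem{Collins}
B.~Collins, ``The failure of simultaneous quantum typicality,'' 2026, arXiv:2609.25726.

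\bibitem{Hayashi}
M.~Hayashi, ``Channel capacities of classical and quantum list decoding,'' 2006, arXiv:quant-ph/0603031.

\bibitem{locking}
D.~P. DiVincenzo, M.~Horodecki, D.~W. Leung, J.~A. Smolin, and B.~M. Terhal, ``Locking classical correlations in
quantum states,'' \emph{Phys. Rev. Lett.}, vol.~92, p.~067902, 2004.

\bibitem{Winter}
A.~Winter, ``Weak locking capacity of quantum channels can be much larger than private capacity,''
\emph{J. Cryptology}, vol.~30, pp.~1--21, 2017, arXiv:1403.6361.

\bibitem{Guha}
S.~Guha, ``Structured optical receivers to attain superadditive capacity and the Holevo limit,''
\emph{Phys. Rev. Lett.}, vol.~106, p.~240502, 2011.

\bibitem{Gaussian}
C.~Weedbrook \emph{et al.}, ``Gaussian quantum information,'' \emph{Rev. Mod. Phys.}, vol.~84, pp.~621--669,
2012.

\bibitem{ACJ}
E.~Andersson, M.~Curty, and I.~Jex, ``Experimentally realizable quantum comparison of coherent states and its
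applications,'' \emph{Phys. Rev. A}, vol.~74, p.~022304, 2006.

\bibitem{BH}
F.~G. S.~L. Brand\~ao and A.~W. Harrow, ``Quantum de Finetti theorems under local measurements with
applications,'' \emph{Commun. Math. Phys.}, vol.~353, pp.~469--506, 2017.

\bibitem{H98}
A.~S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf.
Theory}, vol.~44, no.~1, pp.~269--273, 1998.

\bibitem{SW97}
B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum channels,''
\emph{Phys. Rev. A}, vol.~56, pp.~131--138, 1997.

\bibitem{Austin}
T.~Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publ. Math. IH\'ES}, vol.~128,
pp.~1--119, 2018.

\bibitem{Eldan}
R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field
approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, pp.~737--755, 2020.

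\bibitem{AGKN}
V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data
processing inequality studied by Erkip and Cover,'' 2013, arXiv:1304.6133.

\end{thebibliography}

\end{document}
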